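# Inconsistency of Maximum Likelihood on Large Random Trees, and on Trees with Equal Branch Lengths, When Invariable Binary Characters Are Ignored

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chang showed that if a proportion $r$ of symmetric binary characters is invariable, then there is a four-taxon tree on which maximum likelihood with a single rate converges to the wrong topology. His tree has specially chosen long and short branches. We show, in the same model, that failure is typical of large random trees and that it can occur with no contrast in branch lengths. First, for every $r\in(0,1)$, with probability tending to 1 over a clocklike Yule tree, the estimator eventually misses a fixed positive fraction of the true splits. The same holds for uniform random trees with independent exponential branch lengths. Second, the conclusion holds for uniform and Yule topologies in which all branches have the same length $t$, provided that $t$ exceeds the Kesten–Stigum value $\frac14\log2$ and $r>0$ is small enough in terms of $t$. For each such $t$, the least number of taxa in an example of inconsistency lies between two positive powers of $1/r$ as $r\to0$.

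## 1. INTRODUCTION

A method for reconstructing an evolutionary tree is consistent if it converges to the true topology as characters accumulate. Maximum likelihood has this property when all characters follow the Markov model being fitted. Chang [1, Theorem 5.3] proved that any positive proportion of invariable characters can destroy it. His example has two long branches and three short ones, and the short ones must shrink to zero with the proportion of invariable characters. He left open the conditions under which the phenomenon occurs and how common it is.

Later work has produced many other examples. Susko et al. [2] treated distance methods under several kinds of misspecification. Štefankovič and Vigoda [3] showed that likelihood can be misled by a mixture of two nearly equal sets of branch lengths. Matsen and Steel [4] found two-class mixtures that exactly mimic an unmixed model on another topology. Such examples extend to larger trees, where the two topologies differ by one nearest neighbor interchange [5, 6]. Variation among gene trees can also mislead likelihood [7]. All of these constructions depend on a special choice of branch lengths. They leave room for the hope that likelihood is reliable on most trees, or at least on trees whose branches are all alike.

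We show that neither hope is justified in general. We keep Chang's model of symmetric binary characters, a proportion $r$ of which are invariable. We also keep his estimator, which fits a single rate and places no constraint on the branch lengths.

Theorem 4.4 applies to every $r\in(0,1)$. It says that on a large clocklike Yule tree, or on a large uniform or Yule topology with independent branch lengths having a positive density on $(0,\infty)$, the estimator misses a positive fraction of the splits with probability tending to 1.

Theorem 5.3 reaches the same conclusion when all branches have a common length $t>\frac14\log2\approx0.173$, for every sufficiently small $r>0$. Any one tree is estimated consistently when $r$ is small enough, so this failure is an effect of the number of taxa and cannot be obtained from an example of fixed size.

The closest analogues of these results concern parsimony. That method can be inconsistent on five taxa under a molecular clock [8] and on large trees with equal branch lengths [9, 10], and numerical work indicates that it often fails on random trees [11]. Adding enough constant characters to a data set forces likelihood to choose a most parsimonious tree [12], so those findings bear on values of $r$ near 1. They give no information about small $r$.

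Our proofs borrow several ideas. The misplacement of a distant outgroup is well known [8, 13], and the five-taxon shape in Section 4 is that of Hendy and Penny [8]. The value $\frac14\log2$ is the threshold for reconstructing ancestral states [14, 15], whose importance for phylogeny was shown by Mossel [16]. The abundance of each fixed subtree in a random tree is standard [17]. The new step is to exhibit clades that likelihood must get wrong, whatever the rest of the true tree is and however that rest has been fitted.

## 2. MARKOV MODELS AND INVARIABLE CHARACTERS

A *topology* is an unrooted binary tree whose leaves are labeled by $n$ taxa. Each branch divides the taxa into two sets, called a *split*. Characters take the values $\pm1$. In a *Markov model*, the state $\sigma_v$ at each node $v$ is uniform, and changes occur independently on different branches. The ends of a branch of length $\nu\in[0,\infty]$ differ with probability $(1-\theta)/2$, where $\theta=e^{-2\nu}$ is the *coefficient* of the branch. The correlation of two states is the product of the coefficients on the path between them.

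We may treat any point of a branch as a node. Since zero lengths are allowed, a model with nodes of higher degree, or with taxa at internal nodes, is also a Markov model on some topology.

The true topology $T$ has positive, finite branch lengths, and $P$ denotes the distribution that its Markov model gives to the pattern $x$ of states at the taxa. The observed characters are independent with distribution
$$p=(1-r)P+rP_{\rm inv},$$
where $0<r<1$ and $P_{\rm inv}$ is uniform on the two constant patterns. The estimator maximizes the likelihood over all Markov models.

For a topology $T'$, let $L(T')$ be the maximum of $E_p\log q(x)$ over Markov models $q$ on $T'$. This is finite, and it is attained by compactness. A topology maximizing $L$ is *optimal*, as is a model attaining that largest value. An optimal model gives positive probability to every pattern, because $p$ does.

We say that the estimator *misses $k$ splits* if, with probability 1, for all sufficiently large samples, every maximum likelihood topology lacks at least $k$ splits of $T$. Missing even one split implies inconsistency.

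**LEMMA 2.1**

*With probability 1, for all sufficiently large samples, every maximum likelihood topology is optimal.*

*Proof.* Fix $\eta\in(0,1)$. The empirical distribution eventually lies between $(1-\eta)p$ and $(1+\eta)p$. Since $\log q\le0$, the maximized log likelihood per character on $T'$ then lies between $(1+\eta)L(T')$ and $(1-\eta)L(T')$. There are finitely many topologies, so a small enough $\eta$ gives the result. ■

The *magnetization* at a point $v$ from a set $S$ of taxa is the function $Y(x_S)=E[\sigma_v\mid x_S]$, computed in a specified Markov model $q$ with positive pattern probabilities. It is an odd function. We write $Y^+$ for its value at the pattern whose entries are all $+1$, and use the same notation for other functions of a pattern.

Suppose that $v$ separates $S$ from another set $S'$ whose magnetization at $v$ is $Y'$. Bayes' rule gives $q(x_S\mid\sigma_v)=q(x_S)(1+\sigma_vY)$, and hence
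$$q(x_S,x_{S'})=q(x_S)\,q(x_{S'})\,(1+YY').\tag{2.1}$$
Similarly, the magnetization from $S\cup S'$ is
$$Y\oplus Y':=\frac{Y+Y'}{1+YY'}.$$
Moving $v$ across a branch directly away from $S$ multiplies $Y$ by the coefficient of the branch. The operation $\oplus$ is nondecreasing on $[0,1]^2$, and $|a\oplus b|\le|a|\oplus|b|$. It follows by induction that $|Y|\le Y^+$.

The next lemma is standard [15]; the recursive argument follows [18].

**LEMMA 2.2**

*Let $Y$ be the magnetization at $v$ from $S$, computed in the true model.*

(a) *For each $i\in S$, we have $E_PY^2\ge(E_P[\sigma_vx_i])^2$.*

(b) *Suppose that each path from $v$ to $S$ has at least $h$ branches, the first $h$ of which have coefficients at most $\theta$. If these paths pass through a total of $d$ nodes that are $h$ branches from $v$, then $E_PY^2\le d\,\theta^{2h}$.*

*Proof.* Part (a) is the Cauchy–Schwarz inequality applied to $E_P[Yx_i]=E_P[\sigma_vx_i]$.

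For (b), let $a$ and $b$ be magnetizations at a node from two sets that it separates. Let $E_0$ denote expectation when the patterns on these sets are drawn independently from their marginals. By (2.1) and the symmetry $a\mapsto-a$,
$$E_P(a\oplus b)^2=E_0\frac{(a+b)^2}{1+ab}=E_0\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le E_Pa^2+E_Pb^2.$$
Apply this repeatedly, and bound the magnetizations at the $d$ nodes by 1. ■

## 3. CLADES AND RANDOM TREES

A *clade* is the rooted subtree cut off by a branch, which is called its *stem*. We use the same letter for a clade and its set of taxa, and we do not count the stem among its branches. A topology *retains* a clade of $T$ if it contains the split of the stem and the splits of all branches of the clade. When a clade is regarded as an unrooted tree, the two branches at its root merge into one, which we call the *root branch*. In any topology retaining the clade, the other taxa are attached at a point of this root branch.

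We consider two standard random topologies. A *uniform topology* is chosen uniformly among those on $n$ taxa, and we let $n\to\infty$. A *Yule topology* is the unrooted tree relating the $n$ lineages alive at time $\tau$ in a pure birth process of rate 1, and we let $\tau\to\infty$.

Either topology may be given *independent branch lengths* with a fixed common law on $(0,\infty)$. Equal lengths are a special case. Alternatively, in a *clocklike Yule tree*, the length of a branch is its duration times a fixed positive substitution rate.

**LEMMA 3.1**

*Fix a rooted shape $F$ and a condition on its branch lengths. For independent lengths, suppose that the condition has positive probability. For a clocklike Yule tree, suppose that it holds on a nonempty open set of node heights. Then there is $c>0$ such that, with probability tending to 1, the random tree has at least $cn$ disjoint clades of shape $F$ satisfying the condition.*

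*Proof.* Let $F$ have $m$ leaves and $a_F$ distinct labelings. There are $u_n=(2n-5)!!$ topologies on $n$ taxa. For $n>2m$, distinct clades of size $m$ are disjoint, so the number $X$ of clades of shape $F$ in a uniform topology satisfies
$$EX=\binom nm a_F\frac{u_{n-m+1}}{u_n}\sim\frac{a_F\,n}{m!\,2^{m-1}}$$
and
$$EX(X-1)=\binom nm\binom{n-m}m a_F^2\frac{u_{n-2m+2}}{u_n}\sim(EX)^2.$$
Chebyshev's inequality gives $X/EX\to1$ in probability. The law of large numbers then takes care of the branch lengths.

In the Yule case, choose a fixed time $u$ such that the descendants of one lineage after time $u$ have positive probability of forming a clade of the required kind. The number $J$ of lineages at time $\tau-u$ tends to infinity in probability, and these lineages evolve independently. The number of suitable clades among their families, divided by $J$, therefore tends to a positive constant, while $n/J\to e^u$. ■

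If there are $k$ disjoint clades, each with fewer than $n/2$ taxa and each retained by no optimal topology, then every optimal topology lacks $k$ distinct splits of $T$. By Lemmas 2.1 and 3.1, our task is thus to find one kind of clade that is never retained.

## 4. INCONSISTENCY ON RANDOM TREES

### 4.1. THEORY

We cannot compute an optimal model on a large tree, but we can cut it in two and compare different ways of joining the pieces. Fix a split $A|B$ of the taxa. For a function $W$ of the pattern and a distribution $q'$ on the patterns of $B$, define
$$G(W)=E_p\log(1+W),\qquad K(q')=\sum_{x_B}p(x_B)\log\frac{p(x_B)}{q'(x_B)}.$$

**LEMMA 4.1**

*Let $q$ be an optimal model having a branch with split $A|B$, and let $q_B$ be its marginal on $B$. Let $v$ be the end of that branch nearer to $B$, and let $Z$ and $Y$ be the magnetizations at $v$ from $A$ and $B$, computed in $q$.*

(a) *Let $q'$ be a Markov model on $B$ with positive pattern probabilities, let $Y'$ be its magnetization from $B$ at any point $w$, and let $0\le\lambda\le1$. Then*
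$$G(ZY)-K(q_B)\ge G(\lambda ZY')-K(q').\tag{4.1}$$

(b) *We have $Z^+Y^+\ge G(ZY)\ge r^2/2$. In particular, every branch of $q$ has coefficient at least $r^2/2$.*

*Proof.* By (2.1), $q=q_Aq_B(1+ZY)$. Keep the part of its tree that spans $A$ and $v$, and join $v$ to $w$ by a branch of coefficient $\lambda$. The result is a Markov model with distribution $q_Aq'(1+\lambda ZY')$. Optimality of $q$ gives (a).

Next, join the trees of $q_A$ and $q_B$ by a branch of coefficient $r$ between taxa $i\in A$ and $j\in B$. This gives the model $q_Aq_B(1+rx_ix_j)$. Since $E_p[x_ix_j]\ge r$, optimality yields
$$G(ZY)\ge G(rx_ix_j)\ge\frac{1+r}2\log(1+r)+\frac{1-r}2\log(1-r)\ge\frac{r^2}2.$$
Finally, $G(ZY)\le E_p[ZY]\le Z^+Y^+$, and $Z^+$ is at most the coefficient of the separating branch. ■

Now suppose that $B$ is a clade of $T$. Let $U$ and $V$ be the magnetizations at its root from $A$ and $B$, computed in the *true* model. Let $E_0$ denote expectation when $x_A$ and $x_B$ are drawn independently from their marginals under $P$. Put
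$$\ell(z)=-\tfrac12\log(1-z^2)=\sum_{k\ge1}\frac{z^{2k}}{2k}.$$

**LEMMA 4.2**

*If $W$ is the product of an odd function of $x_A$ and an odd function of $x_B$, and $|W|<1$, then*
$$G(W)=r\log(1+W^+)-(1-r)E_0\,\ell(W)+(1-r)E_0[UV\operatorname{artanh}W].\tag{4.2}$$

*Proof.* Both constant patterns give $W=W^+$. By (2.1), $P$ has density $1+UV$ with respect to the product of its marginals. Multiply this density by $\log(1+W)=-\ell(W)+\operatorname{artanh}W$. The terms that are odd in $x_A$ have expectation zero. ■

The lemma applies to $W=ZY$ in Lemma 4.1, since positivity of $q$ and oddness give $|ZY|<1$.

The three terms of (4.2) explain what follows. The first rewards a point of attachment that is strongly magnetized by constant patterns. The second penalizes a point that is strongly magnetized by variable characters. Only the third depends on where $A$ is really attached, and that term is small when $U$ is small.

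### 4.2. A CLADE WITH FIVE TAXA

**PROPOSITION 4.3**

*For every $r\in(0,1)$ there is $s_0>0$ with the following property. Let $0<s<s_0$, and suppose that $T$ has a clade $F=(((1,2),(3,4)),5)$ in which*

- *the branches leading to taxa $1,2,3,4$ have lengths in $(s,2s)$;*
- *the stems of $\{1,2\}$ and $\{3,4\}$ are shorter than $s^2$;*
- *the stem of $\{1,2,3,4\}$ and the branch leading to taxon $5$ are longer than $\log(1/s)$.*

*Then no optimal topology retains $F$.*

*Proof.* Suppose that an optimal model $q$ has a topology retaining $F$. Apply the notation of Section 4.1 with $B=\{1,2,3,4\}$. All estimates below are for $s\to0$, and their constants depend only on $r$.

Call a pattern on $B$ a *singleton* if one taxon differs from the other three. Under $P$, the singleton patterns each have probability of order $s$, and the other nonconstant patterns have probability $O(s^2)$. We have $|U|\le s^2$ and $|\operatorname{artanh}z|\le\log2+\ell(z)$. Thus the last term of (4.2) is at most
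$$(1-r)s^2\bigl(\log2+E_0\,\ell(W)\bigr)\tag{4.3}$$
in absolute value. Define
$$\eta=\frac{s}{\log(1/s)},\qquad\zeta=(1-\eta)Y^+Z,\qquad N=E_P\,\ell(\zeta),$$
and put $\Phi=r\log(1+\zeta^+)-(1-r)N$.

*Step 1: $N$ is bounded above and away from zero.* Since $G(ZY)\ge0$, equations (4.2) and (4.3) give $E_0\,\ell(ZY)=O(1)$. When $x_B$ is constant, $|Y|=Y^+$ and so $\ell(ZY)\ge\ell(\zeta)$. Consequently
$$E_0\,\ell(ZY)\ge(1-O(s))N,\tag{4.4}$$
and $N=O(1)$.

Because $F$ is retained, $Z=a(bx_5\oplus Z_0)$. Here $a$ and $b$ are the fitted coefficients of the stem of $B$ and the branch leading to taxon 5, and $Z_0$ depends only on taxa outside $F$. Lemma 4.1(b) gives $b\ge r^2/2$ and $aY^+\ge Z^+Y^+\ge r^2/2$.

Under $P$, each value of $x_5$ has conditional probability at least $(1-s^2)/2$ given all other taxa. With at least this probability $x_5Z_0\ge0$, and then $|\zeta|\ge(1-\eta)r^4/4$. Hence $N$ is bounded away from zero.

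*Step 2: a competing model.* Let $q'$ be the star tree on $B$ whose four branch lengths are $1-r$ times the true lengths of the branches leading to these taxa. For every $x_B$, we have $p(x_B)-q'(x_B)=O(s^2)$, and $q'(x_B)$ is at least a positive constant times $s^2$. Therefore
$$K(q')\le\sum_{x_B}\frac{(p(x_B)-q'(x_B))^2}{q'(x_B)}=O(s^2).$$

Let $Y'$ be the magnetization in $q'$ at the midpoint of the branch leading to taxon 1. For that point to disagree with a constant pattern takes two changes, so $(Y')^+=1-O(s^2)$. When taxon 1 alone differs from the others, a single change is equally likely to lie on either side of the midpoint, so $Y'=O(s)$. This event has $P$-probability at least $s-O(s^2)$.

Since $\ell(yz)\le y^2\ell(z)$ for $|y|\le1$, we obtain $E_0\,\ell(\zeta Y')\le N(1-s+O(s^2))$. Equations (4.1)–(4.3), with $\lambda=(1-\eta)Y^+$, now give
$$G(ZY)-K(q_B)\ge\Phi+(1-r)Ns-O(s^2).\tag{4.5}$$

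*Step 3: the fitted model on $B$.* Equations (4.2)–(4.4) give $G(ZY)\le\Phi+O(s)$. Thus $K(q_B)=O(s)$ by (4.5). Write $K(q_B)$ as the sum of the terms $\varphi(p(x_B),q_B(x_B))$, where
$$\varphi(\alpha,\beta)=\alpha\log(\alpha/\beta)-\alpha+\beta\ge(\sqrt\alpha-\sqrt\beta)^2.$$
Every term is $O(s)$. It follows that $q_B$ gives probability $O(s)$ to each nonconstant pattern, and probability at least a positive constant times $s$ to each singleton pattern. Each branch of the unrooted tree $B$ lies on a path between two taxa, so all its fitted lengths are $O(s)$.

The point $v$ separates $\{1,2\}$ from $\{3,4\}$. For $\sigma_v$ to disagree with the majority state of a singleton pattern, there must be a change on each side of $v$. This has probability $O(s^2)$ in the fitted model. Hence there is a constant $C>0$ such that $|Y|\ge1-Cs$ on all singleton patterns.

*Step 4: the contradiction.* For fixed $y\in(0,1)$, the ratio $\ell(yz)/\ell(z)$ decreases in $z\in(0,1)$. Indeed, it is the average of the decreasing sequence $y^{2k}$ with weights proportional to $z^{2k}/k$. Since $|\zeta|\le1-\eta$, on singleton patterns we have
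$$\ell(ZY)\ge\ell\bigl((1-Cs)\zeta\bigr)\ge\frac{\ell\bigl((1-Cs)(1-\eta)\bigr)}{\ell(1-\eta)}\,\ell(\zeta).$$
The numerator and denominator of the fraction are both asymptotic to $\frac12\log(1/s)$. Thus (4.4) improves to $E_0\,\ell(ZY)\ge(1-o(s))N$.

As $\eta=o(s)$, equations (4.2) and (4.3) give $G(ZY)\le\Phi+o(s)$. For small $s$ this contradicts (4.5), because $K(q_B)\ge0$ and $N$ is bounded away from zero. ■

**THEOREM 4.4**

*Let $r\in(0,1)$. Suppose that the true tree is either*

(a) *a clocklike Yule tree with any fixed positive substitution rate, or*

(b) *a uniform or Yule topology with independent branch lengths whose common law has a positive density on $(0,\infty)$.*

*Then there is $c>0$ such that, with probability tending to 1 over the choice of the tree, the maximum likelihood estimator misses $cn$ splits.*

*Proof.* Fix $s<s_0$. The conditions of Proposition 4.3 have positive probability in case (b). In case (a), they hold when the two cherries have heights in $(s,2s)$, their parent lies less than $s^2$ above each, and the root of $F$ is sufficiently high. This is a nonempty open set of heights. Apply Lemmas 3.1 and 2.1. ■

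In case (a), the least squares distance method considered in [1] is consistent. A path of length $\nu$ has limiting estimated distance $-\frac12\log[r+(1-r)e^{-2\nu}]$, which is strictly increasing in $\nu$. The limiting distances therefore still come from a clocklike tree with topology $T$ and positive branch lengths.

## 5. EQUAL BRANCH LENGTHS

Proposition 4.3 used a long stem to make $U$ small, and unequal short branches to make the true root a poor point of attachment. We now obtain both effects from the shape of the tree. Put
$$t_0=\tfrac14\log2,$$
fix $t>t_0$, and let $\theta=e^{-2t}$, so that $2\theta^2<1$.

The outline is as follows. If no taxon outside a clade is close to its stem, then $U$ is small by Lemma 2.2(b). The variable characters then say almost nothing about where the clade is rooted, but the invariable characters still tie it to the other taxa. It remains to find a clade with a node that beats every point of the root branch in both of the first two terms of (4.2).

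**LEMMA 5.1**

*There are a rooted shape $B$ and a node $w$ of $B$ with the following property. Give every branch of $B$ length $t$, and let $Y_v$ denote the magnetization at $v$ from all the taxa of $B$. Then, for every point $v$ of the root branch, including its ends,*
$$0<Y_v^+<Y_w^+<1\qquad\text{and}\qquad\frac{E_PY_w^2}{(Y_w^+)^2\,[1-(Y_w^+)^2]}<\frac{E_PY_v^2}{(Y_v^+)^2}.\tag{5.1}$$

*Proof.* Let $m_j$ be the magnetization at the root of a complete binary tree of depth $j$ when all its taxa have state $+1$. Then
$$m_0=1,\qquad m_{j+1}=\frac{2\theta m_j}{1+\theta^2m_j^2}.$$
The sequence decreases to a limit $m$. This limit is $\sqrt{2\theta-1}/\theta\in(0,1)$ if $\theta>1/2$, and is zero otherwise.

We will choose positive integers $j$, $k$, and $D$ with $D>k$ and $D\ge2j+2$. Let the children $u_1,u_2$ of the root each carry a complete binary tree of depth $D$. Choose one node $k$ levels below $u_1$, delete its descendants, and make it a leaf. This is $B$. Let $w$ be a node below $u_2$ that is $j$ levels above the leaves.

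The root branch joins $u_1$ to $u_2$ and has coefficient $\theta^2$. Lemma 2.2(a), applied to the exceptional leaf, gives
$$E_PY_v^2\ge\theta^{2k+4}.\tag{5.2}$$
In particular, $Y_v^+>0$. We also have $m_j\le Y_w^+\le M$, where $M=\theta\oplus\theta\oplus\theta<1$. Every taxon is at least $j$ branches from $w$. By Lemma 2.2(b), the left side of the last inequality in (5.1) is therefore at most
$$\rho_j=\frac{3(2\theta^2)^j}{2m_j^2(1-M^2)}.$$
Observe that $\rho_j\to0$. If $m>0$, this follows from $2\theta^2<1$. If $m=0$, then $m_{j+1}/m_j\to2\theta$, so $\rho_{j+1}/\rho_j\to1/2$.

*Case $\theta\le1/2$.* Choose $j$ with $\rho_j<\theta^4/4$, and then $k$ with $2\theta^k<m_j$. On the pattern with all entries $+1$, the magnetizations at $u_1$ and $u_2$ from their own descendants tend to $\theta^k$ and $0$ as $D\to\infty$. For large $D$, it follows that $Y_v^+\le2\theta^k<Y_w^+$ along the whole root branch. By (5.2), $E_PY_v^2/(Y_v^+)^2\ge\theta^4/4>\rho_j$.

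*Case $\theta>1/2$.* The magnetizations at $u_1$ and $u_2$ from their own descendants are at most $m_k$. If $v$ divides the root branch into parts with coefficients $a$ and $b$, then $ab=\theta^2$ and $a+b\le1+\theta^2$. Hence
$$Y_v^+\le am_k\oplus bm_k\le m_k\oplus\theta^2m_k.$$
On the other hand, using only the taxa below the grandparent of $w$, we find
$$Y_w^+\ge m\oplus\theta(\theta m\oplus\theta^2m)>m\oplus\theta^2m.$$
Since $m_k\to m$, a sufficiently large $k$ gives $Y_v^+<Y_w^+$ for all permitted $j$ and $D$. Now choose $j$ with $\rho_j<\theta^{2k+4}$, and use (5.2) and $Y_v^+\le1$. ■

**PROPOSITION 5.2**

*There are positive constants $\delta<t-t_0$, $r_0$, and $c_0$, depending only on $t$, with the following property. Suppose that $0<r<r_0$ and that $T$ has a clade of the shape $B$ in Lemma 5.1 whose branch lengths are all within $\delta$ of $t$. If*
$$E_P|U|\le c_0r,\tag{5.3}$$
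*then no optimal topology retains this clade.*

*Proof.* The inequalities (5.1) are strict, and the root branch is compact. By continuity, there is $\gamma\in(0,1)$ such that, for every $v$ on that branch,
$$Y_v^+\ge\gamma,\qquad(1+\gamma)Y_v^+\le Y_w^+\le1-\gamma,\tag{5.4}$$
and
$$\frac{(1+\gamma)^2E_PY_w^2}{(Y_w^+)^2\,[1-(Y_w^+)^2]}\le\frac{E_PY_v^2}{(Y_v^+)^2}.\tag{5.5}$$
We may choose $\gamma$ so that these inequalities persist when the magnetizations are computed in one model on the unrooted tree $B$ and the expectations in another, provided that both sets of branch lengths lie in a fixed neighborhood $\mathcal N$ of those in Lemma 5.1. Set $c_0=\gamma^3/8$.

Suppose that an optimal model $q$ retains $B$, with the other taxa attached at $v$. From now on, compute $Z$, $Y_v$, and $Y_w$ in $q$. By (2.1) and (5.3),
$$G(ZY_v)\le E_p[ZY_v]=rZ^+Y_v^++(1-r)E_0[UVZY_v]\le2r.$$
Apply (4.1) with $\lambda=0$ and with $q'$ equal to the marginal $P_B$ of $P$. This gives
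$$K(q_B)\le2r+K(P_B)=O(r),$$
where the last estimate follows from convexity of relative entropy. By Pinsker's inequality, $q_B$ is within $O(\sqrt r)$ of $P_B$ in total variation. The constants do not depend on the tree outside $B$.

The branch lengths of the unrooted tree $B$ are fixed linear combinations of the logarithms of the pairwise correlations. We can therefore choose $\delta$ and $r_0$ so that the lengths of both $P_B$ and $q_B$ lie in $\mathcal N$. Then (5.4) and (5.5) hold.

Move the point of attachment to $w$, taking
$$\lambda=(1+\gamma)Y_v^+/Y_w^+\le1.$$
We compare the three terms of (4.2) for $W=ZY_v$ and $W'=\lambda ZY_w$.

First, $(W')^+=(1+\gamma)W^+\le1$, so
$$r\log\bigl(1+(W')^+\bigr)-r\log(1+W^+)\ge\frac{r\gamma W^+}2\ge\frac{r\gamma^2Z^+}2.$$

Second, $z^2/2\le\ell(z)\le z^2/[2(1-z^2)]$. Using independence under $E_0$ and then (5.5), we obtain
$$E_0\,\ell(W')\le\frac{\lambda^2\,E_PZ^2\,E_PY_w^2}{2[1-(Y_w^+)^2]}\le\frac{E_PZ^2\,E_PY_v^2}2\le E_0\,\ell(W).$$

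Third, $|W|$ and $|W'|$ are at most $(1-\gamma)Z^+$, so their inverse hyperbolic tangents are at most $Z^+/\gamma$ in absolute value. For each of them, the last term of (4.2) has absolute value at most $c_0rZ^+/\gamma=r\gamma^2Z^+/8$.

Together these estimates give $G(W')-G(W)\ge r\gamma^2Z^+/4$. This is positive by Lemma 4.1(b), contradicting (4.1) with $q'=q_B$. ■

We can now prove the main result on equal branch lengths.

**THEOREM 5.3**

*Let $t>t_0=\frac14\log2$. There are $\delta>0$, $r_0>0$, and $C<\infty$, depending only on $t$, such that the following statements hold for every $r\in(0,r_0)$.*

(a) *There is a tree with all branch lengths equal to $t$, and with at most*
$$C\,r^{-2t_0/(t-t_0)}$$
*taxa, on which the maximum likelihood estimator misses a split.*

(b) *There is $c>0$ such that, with probability tending to 1, a uniform or Yule topology has the following property: for every assignment of branch lengths in $[t-\delta,t+\delta]$, the estimator misses $cn$ splits. In particular, this holds when all lengths equal $t$.*

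(c) *Give a uniform or Yule topology independent branch lengths from any fixed law on $(0,\infty)$ whose support contains $t$. Then there is $c>0$ such that, with probability tending to 1, the estimator misses $cn$ splits.*

*Proof.* Take $B$, $\delta$, $r_0$, and $c_0$ from Proposition 5.2. Let $H_h$ be the complete rooted binary tree of depth $h$.

For (a), join the root of $B$ to the root of $H_h$ by a branch, and give all branches length $t$. Lemma 2.2(b) gives
$$E_P|U|\le(2\theta^2)^{h/2}=e^{-2h(t-t_0)}.$$
Choose the least $h$ for which the right side is at most $c_0r$. Proposition 5.2 and Lemma 2.1 show that a split is missed. The number of taxa is
$$|B|+2^h\le|B|+2(c_0r)^{-2t_0/(t-t_0)}.$$

For (b) and (c), put $\theta_*=e^{-2(t-\delta)}$ and choose $h$ with $(2\theta_*^2)^{h/2}\le c_0r$. Let $F_0=B$, and form $F_{i+1}$ by joining $F_i$ and a copy of $H_h$ below a new root. Suppose that $T$ has a clade of shape $F=F_{h+1}$ whose branch lengths are within $\delta$ of $t$.

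Let $z$ be the root of $F_1$ in this clade, which is the upper end of the stem of $B$. Every path from $z$ to a taxon outside $B$ has at least $h$ branches, and its first $h$ branches lie in $F$. Lemma 2.2(b), with $d=2^h$, gives (5.3). Thus no optimal topology retains $B$, and so none retains $F$, whatever the remainder of $T$ may be.

Now use Lemmas 3.1 and 2.1. For (b), count all clades of shape $F$. For (c), count those whose branch lengths are within $\delta$ of $t$, a condition of positive probability. ■

The number of taxa in part (a) cannot grow more slowly than every power of $1/r$. To see this, we use the theorem of Erdős et al. [19] that a binary tree is determined by its short quartets. It implies that if $T'\ne T$, then there are four taxa, pairwise at most $2\log_2n+3$ branches apart in $T$, on which $T$ and $T'$ induce different topologies.

**PROPOSITION 5.4**

*Suppose that all branches of $T$ have the same coefficient $\theta\in(0,1)$, and put $\Delta=(1-\theta^2)\theta^{4\log_2n+6}$. If $r\le\Delta^2/(130n)$, then the maximum likelihood estimator is consistent.*

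*Proof.* Let $q$ be a model on $T'\ne T$. Choose four taxa as above, labeled so that $T$ induces $ij|kl$ and $T'$ induces $ik|jl$. The quantity
$$E[x_ix_j]\,E[x_kx_l]-E[x_ix_k]\,E[x_jx_l]$$
is at least $\Delta$ under $P$ and at most zero under $q$. One of the four correlations therefore differs by at least $\Delta/4$, and Pinsker's inequality gives $E_P\log(P/q)\ge\Delta^2/32$.

Each constant pattern has $P$-probability at least $2^{-(2n-2)}$, as is seen by requiring no change on any branch. Hence
$$E_p\log(q/P)\le-(1-r)\Delta^2/32+2nr<0.$$
Thus $T$ is the only optimal topology, and Lemma 2.1 applies. ■

## 6. DISCUSSION

In the random tree models of Theorems 4.4 and 5.3, Chang's question about how common inconsistency is has a definite answer. Its probability tends to 1, and the number of errors is proportional to the number of taxa. We have not claimed that the estimator converges to a single wrong tree, since several wrong topologies may be tied. The errors are present in all of the tied topologies.

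The equal-length result shows that the absence of long and short branches is no guarantee of robustness. The proportion of invariable characters that likelihood can tolerate on all $n$-taxon trees with common branch length $t>t_0$ decreases polynomially in $n$. In our examples, a large region without taxa plays the part of a long branch.

The theorems are asymptotic. The clades used in the proofs are rare, so the resulting constants $c$ are very small and should not be read as estimates of error rates in practice. The results also do not apply to a likelihood analysis whose model includes the invariable characters.

Two questions remain open. We have proved Theorem 5.3 only for small $r$, because the proof needs the fitted lengths within $B$ to be close to the true ones, and we do not know whether it holds for all $r\in(0,1)$. Nor have we proved a converse for $t<t_0$. In that range ancestral states can be estimated from arbitrarily distant taxa, and it is natural to ask whether likelihood then tolerates a fixed positive proportion of invariable characters on trees of every size.

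## REFERENCES

1. J. T. Chang, Inconsistency of evolutionary tree topology reconstruction methods when substitution rates vary across characters, *Math. Biosci.* 134:189–215 (1996).
2. E. Susko, Y. Inagaki, and A. J. Roger, On inconsistency of the neighbor-joining, least squares, and minimum evolution estimation when substitution processes are incorrectly modeled, *Mol. Biol. Evol.* 21:1629–1642 (2004).
3. D. Štefankovič and E. Vigoda, Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions, *J. Comput. Biol.* 14:156–189 (2007).
4. F. A. Matsen and M. Steel, Phylogenetic mixtures on a single tree can mimic a tree of another topology, *Syst. Biol.* 56:767–775 (2007).
5. F. A. Matsen, E. Mossel, and M. Steel, Mixed-up trees: the structure of phylogenetic mixtures, *Bull. Math. Biol.* 70:1115–1139 (2008).
6. E. S. Allman, J. A. Rhodes, and S. Sullivant, When do phylogenetic mixture models mimic other phylogenetic models?, *Syst. Biol.* 61:1049–1059 (2012).
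7. S. Roch, M. Nute, and T. Warnow, Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods, *Syst. Biol.* 68:281–297 (2019).
8. M. D. Hendy and D. Penny, A framework for the quantitative study of evolutionary trees, *Syst. Zool.* 38:297–309 (1989).
9. M. A. Steel, *Distributions on Bicoloured Evolutionary Trees*, Ph.D. thesis, Massey University, 1989.
10. J. Kim, General inconsistency conditions for maximum parsimony: effects of branch lengths and increasing numbers of taxa, *Syst. Biol.* 45:363–374 (1996).
11. J. P. Huelsenbeck and K. M. Lander, Frequent inconsistency of parsimony under a simple model of cladogenesis, *Syst. Biol.* 52:641–648 (2003).
12. C. Tuffley and M. Steel, Links between maximum likelihood and maximum parsimony under a simple model of site substitution, *Bull. Math. Biol.* 59:581–607 (1997).
13. W. C. Wheeler, Nucleic acid sequence phylogeny and random outgroups, *Cladistics* 6:363–367 (1990).
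14. P. M. Bleher, J. Ruiz, and V. A. Zagrebnov, On the purity of the limiting Gibbs state for the Ising model on the Bethe lattice, *J. Stat. Phys.* 79:473–482 (1995).
15. W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* 10:410–433 (2000).
16. E. Mossel, Phase transitions in phylogeny, *Trans. Amer. Math. Soc.* 356:2379–2404 (2004).
17. D. Aldous, Asymptotic fringe distributions for general families of random trees, *Ann. Appl. Probab.* 1:228–266 (1991).
18. C. Borgs, J. Chayes, E. Mossel, and S. Roch, The Kesten–Stigum reconstruction bound is tight for roughly symmetric binary channels, in *Proc. 47th IEEE Symp. on Foundations of Computer Science*, 2006, pp. 518–530.
19. P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, A few logs suffice to build (almost) all trees (I), *Random Structures Algorithms* 14:153–184 (1999).
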